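\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\X{\mathcal{X}}
\def\ts{\theta^\star}
\def\hth{\hat\theta_n}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Irr}{Irr}

\title{Root-$n$ Rates Without Identifiability:\\
On the Asymptotic Normality of Robust Neural Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many weight vectors of a neural classifier compute the same function, and its Fisher information can vanish to high order. Majumdar, Deo, Saha and Ghosh recently showed that, on a compact parameter space, empirical minimizers nevertheless approach the set of optimal weights. This convergence can be slower than any prescribed power of the sample size, and it can fail for unbounded weights. We show that a vanishing dimension penalty removes both obstacles. For MLPs, CNNs and Transformers of any fixed size, trained by cross-entropy or an S-divergence loss with no bound on the weights, the penalized estimator converges to a single optimal weight vector at rate $n^{-1/2}$ and is asymptotically normal. This holds at every realizable target, however singular. If inputs are bounded and an adversary replaces a fraction $\epsilon_n$ of the sample, the S-divergence estimator has error $O_P(n^{-1/2}+\epsilon_n)$, which is optimal. The penalty depends only on the architecture and the support of the inputs. For analytic networks, a version built from the data attains the same rate without any knowledge of the support. The main tool is a finite stratification of the network on which closeness of functions implies closeness of weights, with a linear bound. Our results are statistical, and we do not give an efficient way to compute the penalty.
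\end{abstract}

\section{Introduction}

Parametric statistics offers three guarantees for a well-behaved estimator: it is consistent, its error is of order $n^{-1/2}$, and its fluctuations are Gaussian. The classical proofs need a unique true parameter and a nonsingular information matrix. A neural network has neither. Its optimal weights form a set $\Theta_0$ that may be unbounded and may cross itself, and the shape of this set changes with the unknown target.

Majumdar, Deo, Saha and Ghosh \cite{source} recovered the first guarantee. Their main theorem, stated for the binary log-likelihood over a compact parameter space, shows that empirical optimizers approach $\Theta_0$ almost surely. It provides no rate, and it allows the estimates to drift along $\Theta_0$ forever. This leaves the following question:

\begin{quote}
\emph{Can the weights of a non-identifiable deep network be estimated at the parametric rate, with a Gaussian limit, whatever function the network is required to learn?}
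\end{quote}

For unpenalized minimizers the answer is no. A linear network of depth $m$ can give the rate $n^{-1/(2m)}$, and without compactness a minimizer need not approach $\Theta_0$ at all (Section~\ref{sec:examples}). We show that the answer becomes yes after a very small change to the empirical loss $L_n$. To a network with $D$ weights we attach a function $\kappa$ with values in $\{0,\dots,D+1\}$, which measures local dimension. Minimizing $L_n+\tau_n\kappa$, for example with $\tau_n=(\log n)^2/n$, gives
\[
\sqrt n\,(\hth-\ts)\ \Longrightarrow\ N(0,\Sigma),
\]
where $\ts$ is a fixed member of $\Theta_0$ of least norm.

The reason is geometric. Choose one weight vector for each function that the network can compute. Outside a subset of smaller dimension, these weights turn out to be Lipschitz-stable under perturbations of the function, even when competing weights may escape to infinity. The same statement applies to the exceptional subset, and after at most $D+1$ rounds nothing is left. Every target is therefore a regular point of one of finitely many nested submodels. The penalty finds that submodel.

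\subsection{Contributions}

\begin{enumerate}[leftmargin=*,nolistsep]
\item We prove root-$n$ consistency, asymptotic normality and a contamination bias linear in $\epsilon_n$ for multiclass neural classifiers (Theorem~\ref{thm:main}). We assume no compactness, identifiability or nonsingularity, and ReLU activations are allowed. The conditions are verified for MLPs, CNNs and Transformers (Lemma~\ref{lem:arch}).
\item We construct, for every such architecture, a finite stratification with a linear inverse stability bound (Lemmas~\ref{lem:drop} and~\ref{lem:sep}).
\item For analytic networks, including GELU Transformers, we build the penalty from the sample and obtain the same rate for input distributions with arbitrary unknown support (Algorithm~\ref{alg}, Theorem~\ref{thm:data}).
\item We show that the rate $n^{-1/2}+\epsilon_n$ cannot be improved, even if the constants may depend on the target (Proposition~\ref{prop:lower}).
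\end{enumerate}

\subsection{Related Work}

Consistency for an equivalence class of parameters goes back at least to Redner \cite{redner}. For neural classifiers it is the subject of \cite{source}, which builds on the S-divergence \cite{ghosh} and its use in network training \cite{jana}. For prediction alone, compactness is known to be unnecessary. Families definable in an o-minimal structure have finite VC dimension \cite{laskowski}, and Kratsios et al.\ \cite{kratsios} deduce finite sample complexity for modern architectures. Robust prediction rates for VC classes are also available \cite{baraud}. These results do not concern the weights.

Asymptotic normality of network weights is classical at an isolated optimum with nonsingular Hessian \cite{white}. Redundant units lead to nonstandard likelihood asymptotics \cite{fukumizu,watanabe}. For deep analytic networks with compact parameter space, Dinh and Ho \cite{dinh} bound the distance to the optimal set by a power of $n$ that depends on a \L ojasiewicz exponent. For one hidden layer, the number of units can be selected consistently \cite{rynkiewicz,hodinh}.

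Two statistical results are closest to ours. For finite mixtures, Heinrich and Kahn \cite{heinrich} show that the pointwise rate $n^{-1/2}$ is attainable although the minimax rate is slower. Yoshida and Yoshida \cite{yoshida} obtain limit distributions for sparsity-penalized estimators in non-identifiable models. They assume a compact parameter space, a twice differentiable objective, and a linear separation inequality on a coordinate subspace through the target (their condition [H2]). We prove that a separation inequality of this kind always holds, on suitable curved submodels. Penalizing by dimension is Schwarz's idea \cite{schwarz}, and stratified statistical models were studied in \cite{geiger}.

The map from weights to functions is not inverse stable in general \cite{petersen}. Positive results are known for restricted shallow ReLU networks in a Sobolev norm \cite{berner}. Recently, Bioli et al.\ \cite{bioli} proved that irreducible shallow tanh networks form an embedded manifold, the main step being to exclude diverging weights. Their description is explicit. Ours is not, but it applies at every depth and covers every realizable function. To our knowledge, no earlier result gives the parametric rate for the weights of general deep networks at all realizable targets.

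\section{Parametric Rates for Neural Classifiers}

Let $(X_i,Y_i)_{i=1}^n$ be a sample with inputs in $\X\subset\R^k$ and labels in $\{1,\dots,J\}$. Write $P$ for the law of $X$, and $p_0(x)$ for the conditional law of $Y$, a point of the simplex $\Delta_J$. A network with weights $\theta\in\Theta\subset\R^D$ produces logits $g_\theta(x)\in\R^{J-1}$, measured relative to the last class, and probabilities
\[
p_\theta(x)=\sigma(g_\theta(x)),\qquad
\sigma(z)=\frac{(e^{z_1},\dots,e^{z_{J-1}},1)}{1+\sum_j e^{z_j}} .
\]
The loss is either the cross-entropy $\ell(q,y)=-\log q_y$ or the S-divergence loss \cite{ghosh,jana}
\begin{equation}\label{eq:loss}
\ell(q,y)=\frac1A\sum_{j=1}^J q_j^{1+\beta}-\frac{1+\beta}{AB}\,q_y^{B},
\end{equation}
where $0\le\beta\le1$, $A=1+\lambda(1-\beta)>0$ and $B=\beta-\lambda(1-\beta)>0$. Thus $A+B=1+\beta$. The robust objective displayed in \cite{source} is proportional to the case $B=1$.

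We allow an adversary who sees the sample to replace up to $\epsilon_n n$ of its points by arbitrary points of $\X\times\{1,\dots,J\}$. \emph{For cross-entropy we always take $\epsilon_n=0$.} Let $L_n(\theta)$ be the average loss of $p_\theta$ on the resulting sample, and let $L(\theta)=\E\,\ell(p_\theta(X),Y)$. We write $\|\cdot\|$ for the Euclidean norm, $\|f\|_P^2=\E\|f(X)\|^2$, and
\[
\varrho(\theta,\theta')=\min\{1,\|\theta-\theta'\|\}.
\]
Probabilities are outer probabilities where needed. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Convergence of the Fitted Probabilities}

\begin{assumption}\label{a:model}
The uncorrupted pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$. For some $\theta_0\in\Theta$ and $P$-almost every $x$, the vector $p_{\theta_0}(x)$ minimizes $q\mapsto\sum_j p_{0,j}(x)\ell(q,j)$ over $\Delta_J$.
\end{assumption}

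For cross-entropy, and for $\lambda=0$, this is the correct specification $p_{\theta_0}=p_0$ assumed in \cite{source}. For other $\lambda$, the minimizer $q=p_{\theta_0}(x)$ generally differs from $p=p_0(x)$. It still determines $p$, because the Lagrange condition for \eqref{eq:loss} reads
\begin{equation}\label{eq:link}
p_j=q_j^A+\mu\,q_j^{1-B},\qquad \mu=\frac{1-\sum_i q_i^A}{\sum_i q_i^{1-B}} .
\end{equation}

Our second assumption replaces compactness. A set or map is called \emph{definable} if it is definable, with real parameters, in the Pfaffian closure of the real field \cite{speissegger}. This o-minimal structure contains all semialgebraic sets, $\exp$, $\log$ and the Gaussian distribution function. Appendix~\ref{app:drop} lists the properties that we use.

\begin{assumption}\label{a:def}
The sets $\Theta$ and $\X$ are nonempty, closed and definable. The map $(\theta,x)\mapsto g_\theta(x)$ is continuous and definable.
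\end{assumption}

In particular, $\Theta=\R^D$ is allowed. The sets $\{(x,j,t):p_{\theta,j}(x)>t\}$, $\theta\in\Theta$, form a definable family, so their VC dimension is at most some finite $V\ge1$ \cite{laskowski}. Put
\[
\Theta_0=\{\theta\in\Theta: g_\theta=g_{\theta_0}\ P\text{-almost everywhere}\}.
\]
By continuity, equality almost everywhere is the same as equality on the support of $P$. Hence $\Theta_0$ is closed.

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{a:model} and~\ref{a:def} there are $c,C>0$, depending only on $J$ and the loss, such that
\begin{equation}\label{eq:curv}
L(\theta)-L(\theta_0)\ge c\,\|p_\theta-p_{\theta_0}\|_P^2\qquad\text{for all }\theta\in\Theta .
\end{equation}
Moreover, for $n\ge2$ and $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:basic}
L_n(\theta)-L_n(\theta_0)\ge c\,\|p_\theta-p_{\theta_0}\|_P^2-C\Big(\frac{V\log n+\log(1/\delta)}{n}+\epsilon_n\Big)
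\end{equation}
simultaneously for all $\theta\in\Theta$ and all corruptions.
\end{lemma}

This lemma uses standard methods and is proved in Appendix~\ref{app:basic}. By \eqref{eq:curv}, $\Theta_0$ is the set of minimizers of $L$. If $\epsilon_n\to0$ and $L_n(\theta_n)\le\inf L_n+o(1)$, then \eqref{eq:basic} with $\delta=n^{-2}$ gives $\|p_{\theta_n}-p_{\theta_0}\|_P\to0$ almost surely. By dominated convergence, every cluster point of $(\theta_n)$ then lies in $\Theta_0$. This is the set convergence of \cite[Theorem~1]{source}. To go further, we must pass from functions to weights with no loss in the rate.

\subsection{The Dimension Penalty}\label{sec:penalty}

The \emph{canonical member} of a nonempty closed subset of $\R^D$ is the lexicographically first among its points of least norm. Call $\theta$ and $\theta'$ equivalent if $g_\theta=g_{\theta'}$ on $\X$, and let $T$ be the set of canonical members of the equivalence classes. This set is definable and represents each network function exactly once.

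A definable subset of a definable set $S$ is \emph{thin} in $S$ if its relative interior is empty. Let $S\subset T$ be definable, of dimension $d$. We call $\theta\in S$ \emph{regular for $S$} if the following hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item A neighborhood of $\theta$ in $S$ is a $d$-dimensional $C^1$ submanifold of $\R^D$.
\item For all $x$ outside a thin subset of $\X$, the restriction of $\theta'\mapsto g_{\theta'}(x)$ to $S$ is differentiable at $\theta$.
\item There is $t>0$ with the following property. For each $\theta'\in S$ there is $x\in\X$ with $\|x\|\le1/t$ such that
\[
\|g_{\theta'}(x')-g_\theta(x')\|\ge t\,\varrho(\theta',\theta)\qquad\text{for all }x'\in\X\text{ with }\|x'-x\|<t .
\]
\end{enumerate}
These are first-order conditions, so the set $\Irr(S)$ of points that are not regular is definable. Condition (R3) is global in $\theta'$. It stands in for a lower bound in $L^2(P)$, which we cannot use directly because integrals against $P$ need not be definable.

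\begin{lemma}\label{lem:drop}
Under Assumption~\ref{a:def}, $\dim\Irr(S)<\dim S$ for every nonempty definable $S\subset T$. Here $\dim\emptyset=-\infty$.
\end{lemma}

\noindent\textit{Proof sketch.}
Suppose (R3) fails on an open piece of $S$ of full dimension. At each point of that piece, the failure is witnessed by a curve of competing weights, and it can be observed at generic individual inputs. Finitely many of these inputs give an evaluation map of full rank, which rules out nearby competitors. Competitors that tend to infinity or to the frontier of $S$ produce only a lower-dimensional set of limiting evaluations, so they cannot account for the whole piece. Appendix~\ref{app:drop} contains the complete proof.\hfill$\square$

\medskip
Define
\begin{equation}\label{eq:filtration}
S_0=T,\qquad S_{s+1}=S_s\cap\overline{\Irr(S_s)},\qquad
\kappa(\theta)=\begin{cases}\dim S_s,&\theta\in S_s\setminus S_{s+1},\\ D+1,&\theta\notin T.\end{cases}
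\end{equation}
Taking closures preserves dimension. By Lemma~\ref{lem:drop}, the dimensions of the nonempty $S_s$ strictly decrease, so $S_{D+1}=\emptyset$ and $\kappa$ is defined on all of $\Theta$. If $\theta\in S_s\setminus S_{s+1}$, then $S_s=\{\kappa\le\kappa(\theta)\}$, the point $\theta$ is regular for $S_s$, and $\kappa$ is constant near $\theta$ in $S_s$. The construction involves only $\Theta$, $\X$ and $g$.

\begin{lemma}\label{lem:sep}
Suppose Assumption~\ref{a:def} holds and $P$ has support $\X$. For every $\ts\in T$ there is $c_\star>0$ such that
\begin{equation}\label{eq:sep}
\|p_\theta-p_{\ts}\|_P\ge c_\star\,\varrho(\theta,\ts)\qquad\text{whenever }\kappa(\theta)\le\kappa(\ts).
\end{equation}
\end{lemma}

\begin{proof}
For a compact set $K'\subset\R^{J-1}$, the map $\sigma^{-1}$ is Lipschitz on a neighborhood of $\sigma(K')$ in $\Delta_J$. Hence there is $c'>0$ with
\begin{equation}\label{eq:softmax}
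\|\sigma(z')-\sigma(z)\|\ge c'\min\{1,\|z'-z\|\}\qquad(z\in K',\ z'\in\R^{J-1}).
\end{equation}
Take $t$ from (R3) at $\ts$, for $S=\{\kappa\le\kappa(\ts)\}$. We may assume $t\le1$. The set $K=\{x\in\X:\|x\|\le t+1/t\}$ is compact, so \eqref{eq:softmax} applies with $K'=g_{\ts}(K)$. Cover $K$ by finitely many open balls of radius $t/2$ centered in $K$. Each has positive probability. Therefore every ball of radius $t$ centered in $K$ has probability at least some $\pi>0$. Integrating over the ball supplied by (R3) gives \eqref{eq:sep} with $c_\star=c't\sqrt\pi$.
\end{proof}

\subsection{Convergence of the Weights}

Our estimator is any $\hth\in\Theta$ that satisfies
\begin{equation}\label{eq:est}
L_n(\hth)+\tau_n\kappa(\hth)\le\inf_{\theta\in\Theta}\{L_n(\theta)+\tau_n\kappa(\theta)\}+n^{-2}.
\end{equation}
Such a point exists because the loss is bounded below. The deterministic penalty level satisfies
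\begin{equation}\label{eq:tau}
\tau_n\to0,\qquad \tau_n/r_n\to\infty,\qquad\text{where } r_n=\frac{\log n}{n}+\epsilon_n .
\end{equation}
For clean data one can take $\tau_n=(\log n)^2/n$. The choice $\tau_n=1/\log n$ works for every $\epsilon_n=o(1/\log n)$, so the contamination level need not be known.

\begin{assumption}\label{a:lip}
For each $R>0$ there is a function $G_R$ with $\E\,G_R(X)^2<\infty$ such that
$\|g_\theta(x)-g_{\theta'}(x)\|\le G_R(x)\|\theta-\theta'\|$ for all $x\in\X$ and all $\theta,\theta'\in\Theta$ of norm at most $R$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:model} and~\ref{a:def} hold, $P$ has support $\X$, and $\tau_n$ satisfies \eqref{eq:tau}. Let $\ts$ be the canonical member of $\Theta_0$, and let $d=\kappa(\ts)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Almost surely, $\kappa(\hth)=d$ for all large $n$, and $\|\hth-\ts\|=O(\sqrt{r_n})$.
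\item Suppose also that Assumption~\ref{a:lip} holds, and that either $\epsilon_n\equiv0$ or each $G_R$ is bounded. Then
\[
\dist(\hth,\Theta_0)\le\|\hth-\ts\|=O_P\big(n^{-1/2}+\epsilon_n\big).
\]
\item Suppose that Assumption~\ref{a:lip} holds and $\epsilon_n\equiv0$. Suppose that either $g$ is differentiable in $\theta$, or $P$ gives no mass to thin subsets of $\X$. Then
\[
\sqrt n\,(\hth-\ts)\Longrightarrow N\big(0,\;QH^{-1}\Omega H^{-1}Q^\top\big).
\]
Here the columns of $Q$ are an orthonormal basis of the tangent space of $\{\kappa\le d\}$ at $\ts$, the $d\times d$ matrices $H,\Omega$ are given by \eqref{eq:H}, and $H$ is positive definite. For cross-entropy, $\Omega=H$ and $2n\{L(\hth)-\min L\}\Longrightarrow\chi^2_d$.
\end{enumerate}
\end{theorem}

The condition on thin sets in (c) holds whenever $P$ has a Lebesgue density or $\X$ is finite. If $d=0$, then $\hth=\ts$ for all large $n$, and the limits in (c) are point masses at zero.

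\begin{proof}
We may take $\theta_0=\ts$ in Lemma~\ref{lem:basic}. Put $S=\{\kappa\le d\}$.

(a) Apply \eqref{eq:basic} with $\delta=n^{-2}$, and compare $\hth$ with $\ts$ in \eqref{eq:est}. By the Borel--Cantelli lemma, almost surely for all large $n$,
\begin{equation}\label{eq:key}
c\,\|p_{\hth}-p_{\ts}\|_P^2+\tau_n\{\kappa(\hth)-d\}\le Cr_n .
\end{equation}
Since $\kappa$ takes integer values and $\tau_n/r_n\to\infty$, eventually $\hth\in S$. Then \eqref{eq:sep} and \eqref{eq:key} give $cc_\star^2\varrho(\hth,\ts)^2\le Cr_n+d\tau_n\to0$. As $\kappa=d$ near $\ts$ in $S$, eventually $\kappa(\hth)=d$. The penalty term in \eqref{eq:key} now vanishes, which proves (a). We also obtain
\begin{equation}\label{eq:nopen}
L_n(\hth)\le L_n(\ts)+n^{-2}\qquad\text{for all large }n .
\end{equation}

(b) Write $\ell_y(z)=\ell(\sigma(z),y)$. The first and second derivatives of $\log\sigma_j$ are bounded on $\R^{J-1}$. The same follows for $\sigma_j^a=\exp(a\log\sigma_j)$ with $a>0$, and hence for $\ell_y$. Let $G=G_{\|\ts\|+1}$ and
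\[
f_\theta(x,y)=\ell_y(g_\theta(x))-\ell_y(g_{\ts}(x)).
\]
On $\{\theta\in\Theta:\|\theta-\ts\|\le1\}$, this function is Lipschitz in $\theta$ with constant $CG(x)$. Let $\nu_n(\theta)$ be the average of $f_\theta$ over the uncorrupted sample, minus its expectation. The bracketing maximal inequality for Lipschitz parametric classes \cite[Example~19.7 and Corollary~19.35]{vdv} gives
\[
\E\sup_{\|\theta-\ts\|\le r}|\nu_n(\theta)|\le Crn^{-1/2}\qquad(0<r\le1).
\]
Define, with $\sup\emptyset=0$,
\[
W_n=\sup\Big\{\frac{n^{1/4}|\nu_n(\theta)|}{\|\theta-\ts\|^{3/2}}:\ \theta\in\Theta,\ n^{-1/2}\le\|\theta-\ts\|\le1\Big\}.
\]
Summing over the shells $2^i\le\sqrt n\,\|\theta-\ts\|\le2^{i+1}$ shows that $\E W_n\le C\sum_{i\ge0}2^{-i/2}$. Thus $W_n=O_P(1)$.

Let $e_n=\|\hth-\ts\|$, which is eventually at most $1$. Under either hypothesis in (b), corruption changes $L_n(\hth)-L_n(\ts)$ by at most $C\epsilon_ne_n$. For large $n$ with $e_n\ge n^{-1/2}$, inequalities \eqref{eq:curv}, \eqref{eq:sep} and \eqref{eq:nopen} therefore give
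\begin{equation}\label{eq:rate}
cc_\star^2e_n^2\le L(\hth)-L(\ts)\le n^{-2}+W_nn^{-1/4}e_n^{3/2}+C\epsilon_ne_n .
\end{equation}
One of the three terms on the right is at least a third of the left side. Hence $e_n$ is at most a constant multiple of $n^{-1}+W_n^2n^{-1/2}+\epsilon_n$, which proves (b).

(c) If $d=0$, then $S$ is finite and (a) gives $\hth=\ts$ eventually. Let $d\ge1$. By (R1), a neighborhood of $\ts$ in $S$ has a Lipschitz $C^1$ parameterization $\varphi$, defined on an open ball about $0$ in $\R^d$, with $\varphi(0)=\ts$ and $\varphi'(0)=Q$. We take the ball so small that $\kappa\circ\varphi=d$ and $\|\varphi-\ts\|\le1$. By (a), eventually $\hth=\varphi(\hat u_n)$ with $\hat u_n\to0$. By \eqref{eq:est}, $\hat u_n$ minimizes $L_n\circ\varphi$ to within $n^{-2}$.

By (R2), or by differentiability of $g$, the derivative $\dot g(x)$ of $u\mapsto g_{\varphi(u)}(x)$ at $0$ exists for $P$-almost every $x$. Its norm is at most $CG(x)$. With $Z=g_{\ts}(X)$ and $\dot g=\dot g(X)$, set
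\begin{equation}\label{eq:H}
H=\E\big[\dot g^\top\nabla^2\ell_Y(Z)\,\dot g\big],\qquad
\Omega=\E\big[\dot g^\top\nabla\ell_Y(Z)\nabla\ell_Y(Z)^\top\dot g\big].
\end{equation}
The conditional risk $z\mapsto\sum_jp_{0,j}(x)\ell_j(z)$ has a continuous Hessian, bounded uniformly in $x$ and $z$. By Assumption~\ref{a:model}, its gradient vanishes at $g_{\ts}(x)$ for almost every $x$. Taylor's formula and dominated convergence, with envelope $CG^2$, give
\begin{equation}\label{eq:taylor}
L(\varphi(u))-L(\ts)=\tfrac12u^\top Hu+o(\|u\|^2).
\end{equation}
By \eqref{eq:curv} and \eqref{eq:sep}, the left side is at least a positive multiple of $\|u\|^2$ near $0$. Thus $H$ is positive definite.

We have now checked the hypotheses of the M-estimation theorem \cite[Theorem~5.23]{vdv}. They are almost sure differentiability of the loss at the target, a square-integrable local Lipschitz constant, a nonsingular quadratic expansion of the risk, consistency, and minimization to within $o_P(1/n)$. Its conclusion is $\sqrt n\,\hat u_n\Rightarrow N(0,H^{-1}\Omega H^{-1})$. The delta method gives the limit of $\hth$. For cross-entropy, $\nabla^2\ell_Y(Z)$ is the conditional covariance of the centered vector $\nabla\ell_Y(Z)$ given $X$. Hence $\Omega=H$, and \eqref{eq:taylor} gives the $\chi_d^2$ limit.
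\end{proof}

\subsection{Network Architectures}

We consider the three architectures of \cite{source}, with activations that are Lipschitz and definable. Examples are ReLU, leaky ReLU, tanh, sigmoid, softplus, SiLU and GELU.

\paragraph{MLPs and CNNs.} Each hidden layer has the form $z_i=\phi_i(W_iz_{i-1}+b_i)$, where $z_0=x$ and $(W_i,b_i)$ depends linearly on $\theta$. This includes convolutions and tied weights. The map $\phi_i$ may include average or max pooling. The head is affine.

\paragraph{Transformers.} An affine embedding is followed by encoder blocks and an affine head. Each block consists of softmax attention and a feed-forward map. Each of these is followed by a residual connection and by layer normalization with a positive variance offset. Token sequences of fixed length are encoded by one-hot vectors.

\begin{lemma}\label{lem:arch}
For nonempty closed definable $\Theta$ and $\X$, these networks satisfy Assumption~\ref{a:def}. If $\X$ is compact, they satisfy Assumption~\ref{a:lip} with bounded $G_R$. For general $\X$, Assumption~\ref{a:lip} holds for MLPs and CNNs if $\E\|X\|^2<\infty$, and for Transformers if $\E\|X\|^6<\infty$.
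\end{lemma}

\begin{proof}
Each network is a finite composition of continuous definable maps; see also \cite{kratsios}. Restrict attention to weights of norm at most $R$. For MLPs and CNNs, induction gives $\|z_i^\theta\|\le C(1+\|x\|)$, and
\[
\|z_i^\theta-z_i^{\theta'}\|\le C(1+\|z_{i-1}^\theta\|)\|\theta-\theta'\|+C\|z_{i-1}^\theta-z_{i-1}^{\theta'}\|.
\]
Hence $G_R(x)=C(1+\|x\|)$ works.

In the first attention layer of a Transformer, the values have norm and Lipschitz constant in $\theta$ at most $C(1+\|x\|)$. The scores have Lipschitz constant at most $C(1+\|x\|)^2$. Softmax and the normalization map are bounded and Lipschitz. So the output of the first layer normalization is bounded, with Lipschitz constant at most $C(1+\|x\|)^3$ in $\theta$. The rest of the network is Lipschitz on bounded sets, jointly in its input and its weights. Hence $G_R(x)=C(1+\|x\|)^3$ works.
\end{proof}

\section{A Data-Driven Algorithm}

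The penalty \eqref{eq:filtration} uses the support of $P$, which may be unknown or may fail to be definable. We now remove this dependence for \emph{analytic} networks, for which each map $\theta\mapsto g_\theta(x)$ is the restriction of a real analytic map on $\R^D$. The architectures above are analytic if they use tanh, sigmoid, softplus, SiLU or GELU and no max pooling.

Algorithm~\ref{alg} carries out the construction of Section~\ref{sec:penalty} on finite sets of observed inputs. It uses a different set at each level, so that each level is independent of the inputs used to examine it.

\begin{algorithm}[ht]
\caption{Dimension-Penalized Training with Unknown Support}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Sample $(X_i,Y_i)_{i=1}^n$; network $g$; loss $\ell$; penalty level $\tau_n$
\STATE Write $\theta\sim_n\theta'$ if $g_\theta(X_i)=g_{\theta'}(X_i)$ for all $i\le n$
\STATE Let $S_0=T$ be the set of canonical members of the classes of $\sim_n$
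\FOR{$s=0,\dots,D$}
\STATE Let stream $s$ consist of the inputs $X_i$ with $i\equiv s\pmod{D+1}$
\STATE Let $F_s$ be its shortest nonempty initial segment on which agreement is equivalent to $\sim_n$; if there is none, return an arbitrary point of $\Theta$
\STATE Set $S_{s+1}=S_s\cap\overline{\Irr(S_s)}$, with $F_s$ in place of $\X$ in (R2) and (R3)
\ENDFOR
\STATE Define $\kappa$ from these sets as in \eqref{eq:filtration}
\RETURN any $\hth$ satisfying \eqref{eq:est}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:data}
Suppose Assumptions~\ref{a:model} and~\ref{a:def} hold for an analytic network, corruption affects only the labels, and $\tau_n$ satisfies \eqref{eq:tau}. Let $P$ be any distribution on $\X$, and let $\ts$ be the canonical member of $\Theta_0$. Then the output of Algorithm~\ref{alg} satisfies $\|\hth-\ts\|=O(\sqrt{r_n})$ almost surely. Under the additional hypotheses of Theorem~\ref{thm:main}(b),
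\[
\|\hth-\ts\|=O_P(n^{-1/2}+\epsilon_n).
\]
\end{theorem}

\begin{proof}
We first show that agreement on any set $F\subset\X$ is equivalent to agreement on a finite subset of $F$. This is a known Noetherian argument; compare \cite{sontag}. Let $a_x(\theta,\theta')=\|g_\theta(x)-g_{\theta'}(x)\|^2$. We claim that on each definable $W\subset\Theta^2$, finitely many of the functions $a_x$, $x\in F$, have the same common zeros as all of them. We use induction on $\dim W$, the empty set being trivial. By analytic cell decomposition (Appendix~\ref{app:drop}), we may assume that $W$ is a connected analytic manifold. Either every $a_x$ vanishes on $W$, or one of them has a zero set of smaller dimension in $W$. In the second case, apply the induction hypothesis to that zero set. This proves the claim.

Write $\theta\sim_P\theta'$ for agreement on the support of $P$. Almost surely, each infinite stream is a dense subset of this support. It therefore has a shortest nonempty finite initial segment $F_s$ on which agreement is equivalent to $\sim_P$. For all large $n$, the relation $\sim_n$ equals $\sim_P$ and the algorithm selects these segments. From then on, the sets $S_s$ and the penalty $\kappa$ do not change. We work with these limiting objects.

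The set $S_0$ is deterministic and contains $\ts$. The set $S_s$ depends only on streams $0,\dots,s-1$. Lemma~\ref{lem:drop} applies with input set $F_s$, because $S_0$ is the set of canonical members for agreement on $F_s$. So the dimensions decrease strictly and $S_{D+1}=\emptyset$.

Fix $s$ and condition on streams $0,\dots,s-1$. Suppose that $\ts\in S_s$, but that the inequality in \eqref{eq:sep} holds throughout $S_s$ for no $c_\star>0$. Choose $\theta_i\in S_s$ with
\[
\|p_{\theta_i}-p_{\ts}\|_P<2^{-i}\varrho(\theta_i,\ts).
\]
The functions $\|p_{\theta_i}(x)-p_{\ts}(x)\|/\varrho(\theta_i,\ts)$ have an integrable sum, so they tend to $0$ for $P$-almost every $x$. By \eqref{eq:softmax},
\[
\frac{\|g_{\theta_i}(x)-g_{\ts}(x)\|}{\varrho(\theta_i,\ts)}\to0\qquad\text{for $P$-almost every }x .
\]
Stream $s$ is independent of the conditioning. With conditional probability one, this convergence therefore holds at every point of stream $s$, and hence uniformly on the finite set $F_s$. Then (R3) fails at $\ts$ for the input set $F_s$, so $\ts\in S_{s+1}$.

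It follows that, almost surely, \eqref{eq:sep} holds on the last set $S_s$ that contains $\ts$. Its constant $c_\star>0$ is random but does not depend on $n$. The proofs of Theorem~\ref{thm:main}(a) and (b) now apply. Indeed, \eqref{eq:basic} and $W_n$ are uniform over $\Theta$, so the dependence of $\kappa$ on the inputs does not affect them. A fixed positive random constant in \eqref{eq:rate} does not change the order in probability.
\end{proof}

\section{Examples and Lower Bounds}\label{sec:examples}

\subsection{Unpenalized Minimizers}

In both examples $J=2$, the loss is cross-entropy and there is no corruption.

\paragraph{Slow convergence.} Let $\X=\{1\}$, $p_0=(1/2,1/2)$, and $g_\theta(x)=\theta_1\cdots\theta_m\,x$ on $\Theta=[-1,1]^m$. The set $\Theta_0$ consists of the points with a zero coordinate. The empirical log-odds $\hat w$ satisfies $\sqrt n\,\hat w\Rightarrow N(0,4)$. With probability tending to one, the minimizers of $L_n$ are the solutions of $\theta_1\cdots\theta_m=\hat w$. Those of least norm have $|\theta_i|=|\hat w|^{1/m}$ for all $i$. Their distance from $\Theta_0$ is therefore of exact order $n^{-1/(2m)}$.

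If $m$ is odd and the weights are tied, so that $\theta_1=\dots=\theta_m$, then the minimizer is unique and has the same slow rate. So no rule for choosing among exact minimizers can replace the penalty. Both versions satisfy the hypotheses of \cite[Theorem~1]{source} and of Theorem~\ref{thm:main}.

\paragraph{Inconsistency.} Let $P$ be uniform on the two standard basis vectors of $\R^2$. Take $g_\theta(x)=\theta_1(\theta_2x_1+\theta_3x_2)$ on $\Theta=\R^3$, with true logit $x_1$. Then $\Theta_0=\{\theta_1\theta_2=1,\ \theta_3=0\}$. With probability tending to one, the empirical log-odds $\hat w_1,\hat w_2$ at the two inputs are finite and nonzero. In that case $(\hat w_2,\hat w_1/\hat w_2,1)$ minimizes $L_n$ and is at distance at least $1$ from $\Theta_0$.

\subsection{Optimality of the Rate}

Theorem~\ref{thm:main} concerns a fixed target, so a minimax bound would not show that it is sharp. We prove a pointwise bound by averaging a two-point inequality over targets, in the spirit of Le Cam's work on superefficiency \cite{lecam}.

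\begin{proposition}\label{prop:lower}
Suppose Assumptions~\ref{a:def} and~\ref{a:lip} hold with bounded $G_R$, $P$ has support $\X$, and the network computes infinitely many functions. Let $\epsilon_n\to0$. There is no estimator $\tilde p_n$ such that, for every $\theta\in T$ and every randomized corruption scheme,
\[
\|\tilde p_n-p_\theta\|_P=o_P(n^{-1/2}+\epsilon_n)\qquad\text{when }p_0=p_\theta .
\]
Consequently, no estimator of the weights has error $o_P(n^{-1/2}+\epsilon_n)$ in all these cases.
\end{proposition}

\begin{proof}
Since $T$ is infinite, $S_0\setminus S_1$ is a manifold of positive dimension. It contains a bi-Lipschitz arc $\theta(u)$, $0\le u\le1$. Write $q_u=p_{\theta(u)}$. By Lemma~\ref{lem:sep}, the closed sets
\[
\{u:\ \|q_{u'}-q_u\|_P\ge|u'-u|/m\ \text{ for all }u'\},\qquad m=1,2,\dots,
\]
cover $[0,1]$. By Baire's theorem one of them contains an interval. After restricting and rescaling the arc, we have $\|q_{u'}-q_u\|_P\ge2c|u'-u|$ for all $u,u'$. Since $G_R$ is bounded, $q_u(x)$ and $q_{u'}(x)$ are within $C|u-u'|$ in total variation and within $C|u-u'|^2$ in Kullback--Leibler divergence, uniformly in $x$.

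Fix a small $a>0$, put $h_n=a(n^{-1/2}+\epsilon_n)$, and let $u\le1/2$. Let $\mathbb P_{n,u}$ be the law of a clean sample under $q_u$. Consider the adversary who couples each label with one drawn from $q_{u+a\epsilon_n}(X_i)$, so that the two differ with probability at most $\epsilon_n/4$. It substitutes the new labels unless more than $\epsilon_nn$ of them differ. By Markov's inequality, the law $\mathbb Q_{n,u}$ of the result is within $1/4$ of $\mathbb P_{n,u+a\epsilon_n}$ in total variation. For small $a$, Pinsker's inequality puts the latter within $1/4$ of $\mathbb P_{n,u+h_n}$. Hence, for large $n$,
\[
\mathbb Q_{n,u}\big(\|\tilde p_n-q_u\|_P\ge ch_n\big)+\mathbb P_{n,u+h_n}\big(\|\tilde p_n-q_{u+h_n}\|_P\ge ch_n\big)\ge\tfrac12 .
\]
Integrate over $u\in[0,1/2]$, and substitute $u'=u+h_n$ in the second term. If $\tilde p_n$ had the stated property, both integrals would tend to $0$ by dominated convergence. This is a contradiction. The last assertion follows by taking $\tilde p_n=p_{\hth}$ and using Assumption~\ref{a:lip}.
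\end{proof}

\section{Discussion}

\paragraph{Scope of the guarantees.}
The constants in Theorems~\ref{thm:main} and~\ref{thm:data} depend on the target, and this cannot be avoided. In the tied example of Section~\ref{sec:examples}, the common weight values $0$ and $n^{-1/(2m)}$ give sample laws with bounded Kullback--Leibler divergence. So no estimator has a uniform rate better than $n^{-1/(2m)}$. The normal approximation is likewise not uniform, as is usual after model selection \cite{leeb}.

For prediction, the penalty costs little even uniformly. Since $0\le\kappa\le D+1$, Lemma~\ref{lem:basic} shows that any solution of \eqref{eq:est} satisfies, with probability at least $1-\delta$,
\[
\|p_{\hth}-p_{\theta_0}\|_P^2\le C\Big((D+1)\tau_n+\frac{V\log n+\log(1/\delta)}{n}+\epsilon_n\Big),
\]
where $C$ depends only on $J$ and the loss.

\paragraph{Relation to singular learning theory.}
Singular learning theory \cite{watanabe} describes likelihood and Bayesian procedures on the whole parameter space, where the singularities of $\Theta_0$ govern the asymptotics. Our estimator eventually searches only a submanifold that meets $\Theta_0$ in one point. The singularities then affect the constants and the sample size at which the limit becomes accurate, but they do not affect the exponent.

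\paragraph{Limitations and future work.}
We assume a fixed architecture and a realizable target. Definability excludes some activations allowed in \cite{source}, such as the sine function on the whole line. The estimator is a global minimizer, and we make no claim about gradient methods. For ReLU MLPs and CNNs on semialgebraic domains with rational coefficients, $\kappa$ can be computed by quantifier elimination, but at a prohibitive cost. It would be valuable to find a tractable penalty with the same guarantees, and to describe the strata explicitly for particular deep architectures.

\appendix

\section{Proof of Lemma~\ref{lem:drop}}\label{app:drop}

We use the following standard facts \cite[Chapters 1, 3, 4, 6 and 7]{dries}. For the Pfaffian closure, the analyticity in (O3) is due to \cite{lion}.
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item A set described by a first-order formula in definable sets and maps is definable.
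\item A definable real function on $(0,t_0)$ has a limit in $[-\infty,\infty]$ at $0$. A definable family of nonempty sets admits a definable selection.
\item A definable set has a finite partition into connected definable analytic submanifolds, called cells. The partition can be chosen to respect finitely many definable subsets, and so that a given definable map is $C^1$ on each cell.
\item Definable maps do not increase dimension, and $\dim(\overline S\setminus S)<\dim S$ for nonempty definable $S$. If all fibers of a definable surjection $S\to S'$ have dimension $e$, then $\dim S=\dim S'+e$. The set of points whose fiber has a given dimension is definable.
\end{enumerate}

A definable subset of a definable manifold is thin exactly when it has smaller dimension. Removing from each cell of $\X$ the closures of the other cells leaves finitely many definable manifolds $\X_i$. They are open in $\X$, and their union is dense. It follows that thin sets are nowhere dense, so finite unions of thin sets are thin. Applying (O3) and (O4) to the products $M\times\X_i$, where $M$ is a definable manifold, gives two further facts.
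\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item A definable map on $M$, or on $M\times\X$, is $C^1$ outside a closed thin set.
\item A definable set $Z\subset M\times\X$ is thin if and only if its sections $Z_\theta\subset\X$ are thin for all $\theta$ outside a thin set. The same holds for its sections $Z^x\subset M$. Here $\X$ may also be replaced by a definable manifold.
\end{enumerate}
Step (iii) below is related to the principle that the new limits of a definable family form a family of smaller dimension \cite{limits}. We prove what we need directly.

\begin{proof}[Proof of Lemma~\ref{lem:drop}]
Let $d=\dim S$. If $d=0$, then $S$ is finite and its points compute distinct continuous functions, so all of them are regular. Let $d\ge1$, and suppose that $\dim\Irr(S)=d$.

Decompose $S$ into cells that respect $\Irr(S)$. Take a $d$-dimensional cell in $\Irr(S)$ and remove the closures of the other cells. By (O4), this leaves a nonempty definable $d$-dimensional manifold $M\subset\Irr(S)$ that is open in $S$. Thus (R1) holds on $M$. By (T1) and (T2), we can shrink $M$ so that (R2) holds on it too. Therefore (R3) fails at every point of $M$.

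\medskip
\noindent\textbf{i) The failure of (R3) is visible at generic inputs.}
Choose $t_0\in(0,1)$ so that $\X$ meets the ball of radius $1/t_0$ about the origin. By (O2), there is a definable map $\gamma:M\times(0,t_0)\to S$ such that $\gamma(\theta,t)$ witnesses the failure of (R3) at $\theta$ for the value $t$. That is, for every $x\in\X$ with $\|x\|\le1/t$, there is $x'\in\X$ with
\begin{equation}\label{eq:witness}
\|x'-x\|<t,\qquad \|g_{\gamma(\theta,t)}(x')-g_\theta(x')\|<t\,\varrho(\gamma(\theta,t),\theta).
\end{equation}
In particular $\gamma(\theta,t)\ne\theta$. Define
\[
\omega(\theta,x,t)=\frac{\|g_{\gamma(\theta,t)}(x)-g_\theta(x)\|}{\varrho(\gamma(\theta,t),\theta)},\qquad
Z=\Big\{(\theta,x)\in M\times\X:\ \lim_{t\downarrow0}\omega(\theta,x,t)>0\Big\}.
\]
The limit exists in $[0,\infty]$ by (O2), and $Z$ is definable.

Each section $Z_\theta$ is thin. Otherwise it contains a nonempty open subset $O$ of $\X$. This set is the union of the relatively closed sets
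\[
O_m=\{x\in O:\ \omega(\theta,x,t)\ge1/m\ \text{ for all }t<t_0/m\},\qquad m\ge1 .
\]
By Baire's theorem, some $O_m$ contains a neighborhood in $\X$ of a point $x$. This contradicts \eqref{eq:witness} at $x$ for small $t$.

By (T2), $Z$ is thin, and $Z^x$ is thin in $M$ for all $x$ outside a thin set. Choose a sequence $x_1,x_2,\dots$ of such points that is dense in $\X$, with repetitions allowed. Define continuous definable maps on $S$ by
\[
E_m(\theta)=(g_\theta(x_1),\dots,g_\theta(x_m)).
\]
For each $m$, and each $\theta\in M$ outside the thin set $Z^{x_1}\cup\dots\cup Z^{x_m}$,
\begin{equation}\label{eq:flat}
\frac{\|E_m(\gamma(\theta,t))-E_m(\theta)\|}{\varrho(\gamma(\theta,t),\theta)}\to0\qquad\text{as }t\downarrow0 .
\end{equation}

\medskip
\noindent\textbf{ii) Some evaluation map has full rank.}
Let $r$ be the largest rank of the differential of $E_m$, over all $m$ and all points of $M$ near which $E_m$ is $C^1$. Fix $m$ and a point at which this rank is attained. By the inverse function theorem, a neighborhood $U\subset M$ of that point has definable $C^1$ coordinates
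\[
(u,v)\in U_1\times U_2\subset\R^r\times\R^{d-r}.
\]
Here $U_1$ and $U_2$ are open boxes, $u$ consists of $r$ components of $E_m$, and $v$ consists of $d-r$ components of $\theta$.

Suppose that $r<d$, and let $m'\ge m$. The map $E_{m'}$ includes $u$ among its components. By maximality of $r$, we have $\partial_vE_{m'}=0$ on the dense open set where $E_{m'}$ is $C^1$. By (T2), for a dense set of $u$, the map $v\mapsto E_{m'}(u,v)$ is locally constant on a dense open definable subset of $U_2$. That subset has finitely many connected components, so the map takes finitely many values on it. As the map is continuous and $U_2$ is connected, it is constant on $U_2$. By continuity, this holds for every $u\in U_1$.

Since $m'$ was arbitrary, all points of $\{u\}\times U_2$ give the same logits at every $x_i$, and hence on all of $\X$. This contradicts $S\subset T$. So $r=d$, and $d$ components of $E:=E_m$ form a $C^1$ chart on $U$. As $U$ is open in $S$, it follows that
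\begin{equation}\label{eq:immersion}
\dim E(U)=d,\qquad
\liminf_{\theta'\to\theta,\ \theta'\in S\setminus\{\theta\}}\frac{\|E(\theta')-E(\theta)\|}{\|\theta'-\theta\|}>0\quad(\theta\in U).
\end{equation}
Shrink $U$ to a nonempty definable open subset on which \eqref{eq:flat} holds. Then \eqref{eq:immersion} remains true.

\medskip
\noindent\textbf{iii) For some target, the competing weights cannot escape.}
Let $h(\theta)=\theta/(1+\|\theta\|)$, a homeomorphism of $\R^D$ onto the open unit ball. Put
\[
\Gamma=\{(h(\theta),E(\theta)):\theta\in S\}.
\]
Then $\dim\Gamma=d$. By (O4), the projection $N$ of $\overline\Gamma\setminus\Gamma$ to the second factor has dimension less than $d$. By \eqref{eq:immersion}, there is $\theta\in U$ with $E(\theta)\notin N$.

Choose $t_i\downarrow0$ such that $h(\theta_i)$ converges, where $\theta_i=\gamma(\theta,t_i)$. Since $\varrho\le1$, \eqref{eq:flat} gives $E(\theta_i)\to E(\theta)$. So $(h(\theta_i),E(\theta_i))$ converges to a point of $\overline\Gamma$ whose second coordinate is not in $N$. That point lies in $\Gamma$. Hence $\theta_i\to\theta'$ for some $\theta'\in S$.

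For each $x$ in the dense set $\X\setminus Z_\theta$ we have $g_{\theta_i}(x)\to g_\theta(x)$. By continuity, $g_{\theta'}=g_\theta$ on $\X$. Both points belong to $T$, so $\theta'=\theta$. Thus $\theta_i\to\theta$ with $\theta_i\ne\theta$, and \eqref{eq:flat} contradicts \eqref{eq:immersion}.
\end{proof}

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

The proof verifies an exponential moment condition of the kind studied in \cite{erven}, and then uses symmetrization with an offset, as in \cite{liang}. All constants, including those implicit in $\lesssim$, depend only on $J$ and the loss.

\begin{proof}
\noindent\textbf{i) An exponential moment bound.}
Let $p\in\Delta_J$, and let $q$ and $w$ be interior points of $\Delta_J$. Suppose that $w$ minimizes $\sum_jp_j\ell(\cdot,j)$. Put $e=q-w$ and $\xi_j=\ell(q,j)-\ell(w,j)$. We claim that there are $\eta,c>0$ with
\begin{equation}\label{eq:central}
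\sum_jp_j\exp(-\eta\xi_j)\le\exp(-c\|e\|^2).
\end{equation}
Jensen's inequality and integration over $x$ then give \eqref{eq:curv}.

For cross-entropy, $w=p$. With $\eta=1/2$, the left side of \eqref{eq:central} equals
\[
1-\tfrac12\sum_j(\sqrt{q_j}-\sqrt{p_j})^2\le1-\|e\|^2/8 .
\]

For the loss \eqref{eq:loss}, set $\mathcal E=\sum_jp_j\xi_j$ and $W=\sum_jp_j(q_j^B-w_j^B)^2$. We first prove that
\begin{equation}\label{eq:bern}
\|e\|^2+W\lesssim\mathcal E .
\end{equation}
Since $\sum_je_j=0$, the quantity $\|e\|^2$ is at most $4J\sum_{e_j>0}e_j^2$, and also at most $4J\sum_{e_j<0}e_j^2$.

Suppose $B<1$, and let $m_j=\max\{q_j,w_j\}$. The derivative of the conditional risk at $w$ in the direction $e$ vanishes. Taylor's formula and $\beta\le1$ give
\[
\mathcal E\ge\frac{1+\beta}{2A}\Big\{\beta\|e\|^2+(1-B)\sum_jp_jm_j^{B-2}e_j^2\Big\}.
\]
As $(q_j^B-w_j^B)^2\le m_j^{2B-2}e_j^2\le m_j^{B-2}e_j^2$, we get $W\lesssim\mathcal E$. If $\beta>0$, the display also gives $\|e\|^2\lesssim\mathcal E$. If $\beta=0$, then $A=1-B$, and \eqref{eq:link} gives $p_j=w_j^A/\sum_iw_i^A\ge w_j^A/J$. Hence $p_jm_j^{B-2}\ge1/J$ whenever $e_j<0$, and again $\|e\|^2\lesssim\mathcal E$.

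Suppose $B\ge1$. Then $A\le\beta\le1$, so the multiplier $\mu$ in \eqref{eq:link} at $w$ is nonpositive. Substituting \eqref{eq:link} gives
\[
\mathcal E=\sum_j\psi_j(q_j)+\frac{1+\beta}{AB}\,|\mu|\Big(\sum_jw_j(q_j/w_j)^B-1\Big),
\]
where $\psi_j(w_j)=0$ and $\psi_j'(t)=\frac{1+\beta}{A}\,t^{B-1}(t^A-w_j^A)$. The last bracket is nonnegative by Jensen's inequality, and each $\psi_j$ is nonnegative. For $w_j\le t\le1$, concavity of $t^A$ gives
\[
\psi_j'(t)\ge(1+\beta)\,t^{\beta-1}(t-w_j)\ge t-w_j .
\]
Therefore $\mathcal E\ge\frac12\sum_{e_j>0}e_j^2$. Since $W\le B^2\|e\|^2$, this completes the proof of \eqref{eq:bern}.

The map $t\mapsto t^{1+\beta}$ is Lipschitz on $[0,1]$, so \eqref{eq:bern} gives $\sum_jp_j\xi_j^2\le C_1\mathcal E$. Also $|\xi_j|\le b$ for a constant $b$. Take $\eta=\min\{1/b,1/(2C_1)\}$ and use $\exp(-u)\le1-u+u^2$ for $|u|\le1$. The left side of \eqref{eq:central} is then at most $1-\eta\mathcal E/2$. Together with \eqref{eq:bern}, this proves \eqref{eq:central}.

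\medskip
\noindent\textbf{ii) Rounding.}
For an interior point $q$ of $\Delta_J$, let $\tilde q_j=\lceil nq_j\rceil/\sum_i\lceil nq_i\rceil$. Then $q_j/(1+J/n)\le\tilde q_j\le q_j+1/n$. For either loss it follows that
\begin{equation}\label{eq:round}
\|\tilde q-q\|\le C/n,\qquad \ell(\tilde q,y)\le\ell(q,y)+C/n .
\end{equation}
For the loss \eqref{eq:loss}, the second bound uses $(1+J/n)^{-B}\ge1-BJ/n$.

The rounded vector $\tilde p_\theta(x)$ is determined by the indicators of $p_{\theta,j}(x)>i/n$, for $j\le J$ and $0\le i<n$. By Sauer's lemma, the functions $\tilde p_\theta$ have at most $N=(2Jn^2+1)^V$ distinct restrictions to any $2n$ inputs. Put
\[
h_\theta(x)=\|\tilde p_\theta(x)-p_{\theta_0}(x)\|^2\in[0,2],\qquad
\zeta_{\theta,i}=\ell(\tilde p_\theta(X_i),Y_i)-\ell(p_{\theta_0}(X_i),Y_i),
\]
where $(X_i,Y_i)$ is the uncorrupted sample.

\medskip
\noindent\textbf{iii) Two union bounds.}
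Condition on the inputs. By \eqref{eq:central}, the variable $\exp\sum_i\{ch_\theta(X_i)-\eta\zeta_{\theta,i}\}$ has conditional mean at most $1$ for each $\theta$. There are at most $N$ distinct such variables. By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:u1}
\eta\sum_i\zeta_{\theta,i}\ge c\sum_ih_\theta(X_i)-\log(2N/\delta)\qquad\text{for all }\theta .
\end{equation}

Next let $X_1',\dots,X_n'$ be an independent copy of the inputs. By Jensen's inequality,
\[
\E\sup_\theta\exp\Big\{\frac15\sum_i\big(\E h_\theta(X)-2h_\theta(X_i)\big)\Big\}
\le\E\sup_\theta\exp\Big\{\frac15\sum_i\big(h_\theta(X_i')-2h_\theta(X_i)\big)\Big\}.
\]
Swap each pair $(X_i,X_i')$ independently with probability $1/2$, which leaves the right side unchanged. Condition on the $2n$ inputs, and bound the supremum by a sum over at most $N$ restrictions. A pair with values $a,a'\in[0,2]$ contributes the averaged factor
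\[
\exp\Big(-\frac{a+a'}{10}\Big)\cosh\frac{3(a-a')}{10}\le\exp\Big(-\frac{a+a'}{10}+\frac{9(a-a')^2}{200}\Big)\le1,
\]
because $(a-a')^2\le2(a+a')$. So the expectation is at most $N$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:u2}
2\sum_ih_\theta(X_i)\ge n\,\E h_\theta(X)-5\log(2N/\delta)\qquad\text{for all }\theta .
\end{equation}

By \eqref{eq:round}, $\E h_\theta(X)\ge\|p_\theta-p_{\theta_0}\|_P^2-C/n$. Also by \eqref{eq:round}, the difference $L_n(\theta)-L_n(\theta_0)$ on the uncorrupted sample is at least $n^{-1}\sum_i\zeta_{\theta,i}-C/n$. Since $\log N\lesssim V\log n$, inequalities \eqref{eq:u1} and \eqref{eq:u2} give \eqref{eq:basic} for $\epsilon_n=0$. Finally, the loss \eqref{eq:loss} is bounded, so corruption changes $L_n(\theta)-L_n(\theta_0)$ by at most $C\epsilon_n$, uniformly in $\theta$.
\end{proof}

\end{document}
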